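# One Potential Suffices: A Short Convergence Proof for Single-Timescale Federated Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yang and Su bound the critic error and the policy gradient of pFedAC, a federated actor-critic method whose agents share a linear subspace but keep their own heads and policies. We give a short, self-contained proof of their theorem, with sharper bounds and no logarithmic factors for large horizons. One potential function replaces their three coupled recursions, and a Poisson equation replaces their auxiliary Markov chains. We also observe that their feasibility condition on the rollout length is never satisfied, and that the theorem is false without it. Our proof uses this condition in a single step. Without it, the same argument gives an $O(T^{-1/2})$ rate from a warm start.

## 1 Introduction

Agents in different environments need different policies, but their value functions may share a low-dimensional structure. The algorithm pFedAC of Wang, Yang and Su [1] learns such a structure together with the policies. For $K$ agents, $T$ rounds, rollouts of length $L$ and discount factor $\gamma$, their main theorem bounds the averaged squared critic error $\bar X_T$ and squared policy gradient $\bar G_T$ by

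$$
\bar X_T+(1-\gamma)^2\bar G_T\le\tilde O\left(\frac{1}{(1-\gamma)^4L^{1/4}\sqrt T}+\frac{L^{1/4}}{(1-\gamma)^4K\sqrt T}+\frac{\sqrt L}{(1-\gamma)^5T}\right).\tag{1}
$$

Their proof is the only one we know of. It derives separate recursions for the critic error, the principal angles and the policy gradient, and in each it compares the sampled chains with frozen-policy chains over a mixing window.

**Contributions.**

- We prove (1) from one potential. Its main feature is to compare each head with the best head *for the current subspace*. Projecting the heads then cannot increase the potential. Moreover, the head and subspace updates add up to the ordinary temporal-difference (TD) drift, with a relative error proportional to the subspace distance.
- We treat all Markovian noise with one correction to the potential. The only outside result used is the policy gradient theorem.
- We determine the scope of the theorem. Its condition on $L$ is incompatible with its other assumptions and cannot simply be deleted. It can be replaced by a warm start (Section 5.2).

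Appendices B–F contain the complete proof of (1). Appendix A discusses related work and the origin of our tools.

## 2 Preliminaries

**Markov decision process.** Fix a state space $\mathcal S$, a finite action space, a transition kernel $P$, rewards $|R|\le U_r$ and an initial law $\eta$. A policy $\pi_\theta$ has state kernel $\mathcal K_\theta$, stationary law $\mu_\theta$, discounted value function $V_\theta$ and return $J(\theta)=\eta V_\theta$.

The visitation law $\nu_\theta=(1-\gamma)\eta(I-\gamma\mathcal K_\theta)^{-1}$ is stationary for the reset kernel $\hat{\mathcal K}_\theta=\gamma\mathcal K_\theta+(1-\gamma)\eta$. This kernel acts as $\gamma\mathcal K_\theta$ on differences of probability measures, so

$$d_{TV}\big(\hat{\mathcal K}_\theta^n(s,\cdot),\nu_\theta\big)\le\gamma^n.\tag{2}$$

**Policy gradient theorem** [3]. With $s\sim\nu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$,

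$$(1-\gamma)\nabla J(\theta)=\mathbb E\big[\big(R(s,a)+\gamma V_\theta(s')-V_\theta(s)\big)\nabla\log\pi_\theta(a|s)\big].\tag{3}$$

## 3 Problem Formulation

Agent $k\in[K]$ has its own kernel $P^k$ and reward $R^k$, and a superscript $k$ marks its quantities. As in [1], there are known features $\phi:\mathcal S\to\mathbb R^d$ and an unknown $\mathbf B^*\in\mathbb R^{d\times r}$ with orthonormal columns such that, for all $k$ and $\theta$,

$$V^k_\theta=\phi^\top z^k(\theta),\qquad z^k(\theta)\in\operatorname{range}(\mathbf B^*),\qquad\|z^k(\theta)\|\le U.$$

Agent $k$ estimates $z^k$ by $\mathbf B\omega^k$. The matrix $\mathbf B\in\mathbb R^{d\times r}$ is shared and has orthonormal columns, and the head satisfies $\|\omega^k\|\le U$.

Write $\mathbf P=\mathbf B\mathbf B^\top$ and $\mathbf P_*=\mathbf B^*\mathbf B^{*\top}$, with complements $\mathbf P^\perp$ and $\mathbf P_*^\perp$, and put $U_\delta=U_r+2U$. For $K$-tuples of vectors, let $\langle a,b\rangle=\frac1K\sum_ka^k\cdot b^k$ and $|a|^2=\langle a,a\rangle$.

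## 4 Algorithm: pFedAC

The stepsizes are $\zeta$, $\beta=c\zeta$ and $\alpha=c_\theta\zeta$. In round $t$, agent $k$ extends each of two trajectories by $L$ steps under $\pi_{\theta^k_t}$. We omit $t$ and $k$ on the samples.

**Critic.** The trajectory $s_0,a_0,\dots,s_L$ follows $P^k$. Set

$$h_t^k=\Big(\sum_{\ell<L}\gamma^\ell R^k(s_\ell,a_\ell)+\big(\gamma^L\phi(s_L)-\phi(s_0)\big)^\top\mathbf B_t\omega_t^k\Big)\phi(s_0),$$

$$\omega^k_{t+1}=\Pi_U\Big(\omega^k_t+\frac\beta L\mathbf B_t^\top h^k_t\Big),\qquad\mathbf Q_t=\frac{\zeta}{KL}\sum_k\mathbf P_t^\perp h_t^k\omega_t^{k\top},$$

where $\Pi_U$ projects onto the ball of radius $U$. The server computes the QR factorization $\mathbf B_t+\mathbf Q_t=\mathbf B_{t+1}\mathbf R_{t+1}$, with the usual positive diagonal in $\mathbf R_{t+1}$.

**Actor.** At $\hat s_\ell$, draw an action $\hat a_\ell$ and a successor $s'_\ell\sim P^k(\cdot|\hat s_\ell,\hat a_\ell)$. With probability $\gamma$ put $\hat s_{\ell+1}=s'_\ell$, and otherwise draw $\hat s_{\ell+1}\sim\eta$. Then $\theta^k_{t+1}=\theta^k_t+\alpha g^k_t$, where

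$$g_t^k=\frac1L\sum_{\ell<L}\Big(R^k(\hat s_\ell,\hat a_\ell)+\big(\gamma\phi(s'_\ell)-\phi(\hat s_\ell)\big)^\top\mathbf B_t\omega^k_t\Big)\nabla\log\pi_{\theta^k_t}(\hat a_\ell|\hat s_\ell).$$

**Remark 1 (On the actor's successor state).** The analysis in [1] identifies the stationary mean of $g^k_t$ at the exact critic with (3). This requires the successor $s'_\ell$ drawn before the reset, as in [4], and we read the algorithm that way. The pseudocode of [1] prints $\hat s_{\ell+1}$ instead, which would shift that mean by $-\gamma(1-\gamma)\mathbb E[V_\theta(s')\nabla\log\pi_\theta(a|s)]$. For the printed variant, the theorem of [1] follows vacuously from Proposition 1(a).

## 5 Convergence Analysis

The following assumptions are among those of [1]. They are imposed for all $k$ and $\theta$.

**Assumption 1 (Exploration).** The matrix $A^k_\theta=\mathbb E_{s_0\sim\mu^k_\theta}[\phi(s_0)(\gamma^L\phi(s_L)-\phi(s_0))^\top]$ satisfies $x^\top A^k_\theta x\le-\lambda L\|x\|^2$ for all $x$, where $\lambda>0$.

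**Assumption 2 (Mixing).** For some $\rho<1$, $d_{TV}((\mathcal K^k_\theta)^n(s,\cdot),\mu^k_\theta)\le\rho^n$ for all $s$ and $n$.

**Assumption 3 (Policy).** The score $\nabla\log\pi_\theta(a|s)$ has norm at most $B_\pi$ and is $L_g$-Lipschitz in $\theta$.

**Assumption 4 (Features).** $\|\phi(s)\|\le1$. In particular, $\|A^k_\theta\|\le2$.

**Assumption 5 (Coverage).** The nonzero eigenvalues of the rank-$r$ matrix $\frac1K\sum_kz^k(\theta^k_t)z^k(\theta^k_t)^\top$ are at least $\nu>0$.

Let $L_*$, $L_s$ and $L_{J'}$ be any Lipschitz constants of $z^k$, its Jacobian $\nabla z^k$, and $\nabla J^k$. Lemma 4 shows that they exist. As in [1], they are absorbed into the constants. Precisely, $C$ and $O(\cdot)$ depend only on

$$U_r,\ U,\ B_\pi,\ L_g,\ \rho,\ \lambda,\ r,\ c,\ c_\theta,\ L_*,\ L_s,\ L_{J'}.$$

### 5.1 Main Convergence Results

For a state $y=(\mathbf B,(\omega^k),(\theta^k))$ of the algorithm, write $z^k=z^k(\theta^k)$ and $A^k=A^k_{\theta^k}$, and define

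$$x^k=\mathbf B\omega^k-z^k,\qquad e^k=\mathbf B^\top x^k=\omega^k-\mathbf B^\top z^k,\qquad p^k=(1-\gamma)\nabla J^k(\theta^k).$$

The quantity to control is $\mathcal E=|x|^2+|p|^2$. A subscript $t$ means evaluation at $y_t$. For a burn-in time $\tau$, the averages in (1) are

$$\bar X_T=\frac1{T-\tau}\sum_{t=\tau}^{T-1}\mathbb E|x_t|^2,\qquad(1-\gamma)^2\bar G_T=\frac1{T-\tau}\sum_{t=\tau}^{T-1}\mathbb E|p_t|^2.$$

Let $\bar g^k$ be the expectation in (3) for agent $k$, with $\phi^\top\mathbf B\omega^k$ in place of $V^k_\theta$. Then

$$\|x^k\|\le2U,\qquad\|p^k\|\le B_\pi U_\delta,\qquad\|\bar g^k-p^k\|\le2B_\pi\|x^k\|.\tag{4}$$

Our potential is

$$\Phi(y)=\frac12|e|^2+\frac c2\|\mathbf P_*^\perp\mathbf B\|_F^2+\frac wK\sum_k\big(U_r-(1-\gamma)J^k(\theta^k)\big),\qquad w=\frac{\lambda c}{32B_\pi^2c_\theta}.$$

Each of its three terms lies between $0$ and $C$. Its first-order change is described by

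$$u^k=x^k-\mathbf P^\perp\mathbf P_*x^k-\frac1{cK}\sum_i(e^i\cdot\omega^k)\,\mathbf P^\perp z^i,\qquad v^k=-wp^k-(\nabla z^k)^\top\mathbf Be^k.\tag{5}$$

We use two error scales, which satisfy $\varepsilon^2\le N$:

$$\varepsilon=\frac{\zeta}{L(1-\gamma)},\qquad N=\frac{\zeta^2}{L(1-\gamma)^3}.$$

The lemmas below need only Assumptions 1–4.

**Lemma 1 (One-round expansion).** *Let $\Lambda_t=\frac\beta L\langle u_t,h_t\rangle+\alpha\langle v_t,g_t\rangle$. There is $C_1=O(1)$ such that, on every sample path,*

$$\Phi(y_{t+1})-\Phi(y_t)\le\Lambda_t+C_1\big(\varepsilon^2+\alpha^2|g_t|^2\big).$$

Define the subspace distance, a radius and an exit time by

$$m(\mathbf B)=\|\mathbf P^\perp\mathbf P_*\|\le1,\qquad m_\star=\frac{\lambda L}{8(1+U^2/c)},\qquad\sigma=\inf\{t:m(\mathbf B_t)>m_\star\}.$$

**Lemma 2 (Mean drift).** *Suppose that $c_\theta\le\lambda c/(16B_\pi L_*)$ and $m(\mathbf B)\le m_\star$. With $\kappa=\lambda c\min\{3/8,\,1/(64B_\pi^2)\}$,*

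$$D(y):=\frac\beta L\langle u,Ax\rangle+\alpha\langle v,\bar g\rangle\le-\kappa\zeta\,\mathcal E.$$

Let $S_t$ list the starting states of the $2K$ trajectories in round $t$. Let $\mathbb E_t$ condition on the history before that round, including $y_t$ and $S_t$.

**Lemma 3 (Markovian noise).** *There is a function $\Gamma(y,S)$ such that:*

*(a) $\mathbb E_t\Lambda_t=D(y_t)+\Gamma(y_t,S_t)-\mathbb E_t\Gamma(y_t,S_{t+1})$;*

*(b) $|\Gamma(y_t,S)|\le C\varepsilon\sqrt{\mathcal E_t}$ and $|\Gamma(y_{t+1},S)-\Gamma(y_t,S)|\le CN$ for every $S$.*

*Moreover:*

*(c) $\alpha^2\,\mathbb E_t|g_t|^2\le C\zeta^2\mathcal E_t+CN$.*

Adding the three lemmas and telescoping gives the following bound.

**Theorem 1 (Convergence up to the exit time).** *Suppose that Assumptions 1–4 hold and $c_\theta\le\lambda c/(16B_\pi L_*)$. There is a constant $\zeta_0>0$ such that, for all $\zeta\le\zeta_0$, all $K,L,T\ge1$ and every initialization,*

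$$\frac1T\,\mathbb E\sum_{t<T\wedge\sigma}\mathcal E_t\le C\Big(\frac1{\zeta T}+\frac{\zeta}{L(1-\gamma)^3}\Big).$$

The main theorem of [1] assumes the feasibility conditions listed in its proof. For some $c_2,c_3,c_4>0$, these include

$$c\ge\frac4\lambda\Big(c_3^2+\frac{4U^4}{c_3^2}\Big),\qquad c_\theta\le\frac{\lambda c}{4(4B_\pi L_*+c_4^2)},\tag{F1}$$

$$\frac{2304\,r^2U^2}{\lambda^2\nu^2L^2}\Big(\frac{72U^2}{\lambda c_2^2L}+\frac{24UU_\delta}{\lambda L(1-\gamma)}\Big)\le\frac14.\tag{F2}$$

We need none of the others.

**Theorem 2 (Main theorem of [1], sharpened).** *Suppose that Assumptions 1–5, (F1) and (F2) hold, and let $\zeta=L^{1/4}/\sqrt T$. If $\zeta\le\zeta_0$ and $T\ge2\tau$, then*

$$\bar X_T+(1-\gamma)^2\bar G_T\le C\Big(\frac1{L^{1/4}\sqrt T}+\frac1{(1-\gamma)^3L^{3/4}\sqrt T}\Big).\tag{6}$$

*With the choice $\tau L=\max\{\lceil2\log_\rho\zeta\rceil,\lceil2\log_\gamma\zeta\rceil\}$ of [1], the bound (1) holds for every $T>\tau$. For $L=K^2$, (6) gives*

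$$\bar X_T=O\Big(\frac1{(1-\gamma)^3\sqrt{TK}}\Big),\qquad\bar G_T=O\Big(\frac1{(1-\gamma)^5\sqrt{TK}}\Big).$$

### 5.2 Scope of the Feasibility Conditions

This subsection is not used in proving Theorems 1 and 2. Condition (F2) enters our proof only to show that $\sigma=\infty$. The next result limits what any proof of (1) can deliver.

**Proposition 1.** *(a) No instance satisfies Assumptions 1, 4 and 5 together with (F2).*

*(b) For every $K$, $L$ and $\gamma$, there are an instance satisfying the five assumptions of [1], with $d=2$ and $r=1$, and an initialization for which $\bar X_T=2/(1-\gamma)^2$ for all stepsizes and all $T$.*

Thus the theorem of [1], and with it Theorem 2, is vacuous when (F2) is included and false when (F2) is omitted. Theorem 1 has neither defect. Its proof also gives a guarantee over the whole horizon under hypotheses that can be met.

**Corollary 1 (Warm start).** *Fix an instance satisfying Assumptions 1–4, and an initialization with $\|\mathbf P_*^\perp\mathbf B_0\|_F<\lambda L/8$. Fix the ratio $c_\theta/c\le\lambda/(16B_\pi L_*)$. For all sufficiently large $c$, there is $a>0$ such that $\zeta=a/\sqrt T$ gives*

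$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t=O(T^{-1/2}).$$

*Here the constant may depend on every parameter except $T$.*

## 6 Conclusion and Discussions

Measuring the heads against the current subspace reduces the analysis of pFedAC to one descent inequality. The bound (6) does not involve $K$, so the factor $1/\sqrt K$ comes from the choice $L=K^2$. Since $\lambda\le2/L$ and the constants depend on $\lambda$, that factor should not be read as a speedup from collaboration. We do not settle whether such a speedup holds, or whether a random initialization can replace the warm start.

# Appendices

## A Related Work

**Shared representations.** The model, the algorithm and the bound (1) are due to [1]. The same authors treat fixed policies in [2], with a Lyapunov function that adds the full critic error $|x|^2$ to a multiple of $\|\mathbf P_*^\perp\mathbf B\|_F^2$. That function is the closest precedent for $\Phi$. We replace $x$ by $e$ and take the multiple to be exactly $\beta/\zeta$. Principal-angle analysis of shared linear representations, under a condition on the initial subspace, appears in [5].

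**Single-timescale actor-critic.** Adding the objective to the critic's tracking error, and using smoothness of the moving target, are ideas from [6, 7]. A Lyapunov analysis under Markovian sampling is given in [8].

**Markovian noise and QR steps.** The Poisson equation and the corrected Lyapunov function are classical [9, 10]; see [11] for finite-time bounds. Lemma 6 is a standard estimate of this kind. Second-order bounds for the QR step are also known [12, 2]. We prove the versions we use.

## B Notations and Preliminary Results

Kernels act on bounded vector-valued functions with the supremum norm. A probability measure is viewed as the operator that sends $f$ to the constant function equal to its mean.

Since $\nabla\pi=\pi\nabla\log\pi$, Assumption 3 gives the first inequality below, and the other two follow in turn:

$$\sum_a\|\nabla\pi_\theta\|\le B_\pi,\qquad\sum_a|\pi_\theta-\pi_{\theta'}|\le B_\pi\|\theta-\theta'\|,\qquad\sum_a\|\nabla\pi_\theta-\nabla\pi_{\theta'}\|\le(B_\pi^2+L_g)\|\theta-\theta'\|.\tag{7}$$

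In particular, $\mathcal K_\theta$ and $\hat{\mathcal K}_\theta$ are $B_\pi$-Lipschitz in $\theta$.

**Lemma 4 (Regularity).** *The maps $z^k$, $\nabla z^k$ and $\nabla J^k$ are Lipschitz, uniformly in $k$.*

*Proof.* By (7), $\mathcal K_\theta$ and $R_\theta=\sum_a\pi_\theta(a|\cdot)R(\cdot,a)$ are bounded and have bounded Lipschitz derivatives in $\theta$. This property is preserved by products and by uniformly bounded inverses. It therefore holds for $V_\theta=(I-\gamma\mathcal K_\theta)^{-1}R_\theta$ and for $J=\eta V_\theta$.

Fix one parameter $\theta_0$, and put $\mu=\mu_{\theta_0}$ and $\Sigma=\mu(\phi\phi^\top)$. Stationarity and Cauchy–Schwarz give $\lambda L\|x\|^2\le-x^\top A_{\theta_0}x\le2x^\top\Sigma x$. Hence $z(\theta)=\Sigma^{-1}\mu(\phi V_\theta)$ is the image of $V_\theta$ under a fixed linear map of norm at most $2/(\lambda L)$, and it has the same property. ∎

**Lemma 5 (QR step).** *Let $\mathbf B^\top\mathbf B=\mathbf I$ and $\mathbf B^\top\mathbf Q=0$, and let $\mathbf B+\mathbf Q=\mathbf B^+\mathbf R$ be the QR factorization. Then $\|\mathbf R^{-1}\|\le1$ and*

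$$\|\mathbf B^+-\mathbf B-\mathbf Q\|_F\le\min\{\|\mathbf Q\|_F,\|\mathbf Q\|_F^2\}.$$

*Proof.* We have $\mathbf R^\top\mathbf R=\mathbf I+\mathbf Q^\top\mathbf Q$. This gives $\|\mathbf R^{-1}\|\le1$ and $\mathbf R-\mathbf R^{-\top}=(\mathbf Q\mathbf R^{-1})^\top\mathbf Q$. The matrix $\mathbf R$ is upper triangular, $\mathbf R^{-\top}$ is lower triangular, and $|b-1|\le|b-1/b|$ for $b>0$. Comparing entries,

$$\|\mathbf B^+-\mathbf B-\mathbf Q\|_F=\|\mathbf R-\mathbf I\|_F\le\|\mathbf R-\mathbf R^{-\top}\|_F\le\|\mathbf Q\mathbf R^{-1}\|\,\|\mathbf Q\|_F.$$

Finally, $\mathbf Q\mathbf R^{-1}=\mathbf P^\perp\mathbf B^+$ has norm at most $\min\{1,\|\mathbf Q\|_F\}$. ∎

**Lemma 6 (Poisson series).** *Let $\mathcal K,\mathcal K'$ be Markov kernels with stationary laws $\mu,\mu'$. Suppose that $E_n=\mathcal K^n-\mu$ and $E'_n=\mathcal K'^n-\mu'$ have norms at most $2q^n$, where $q<1$. Then*

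$$\sum_{n\ge0}\|E_n\|\le\frac2{1-q},\qquad\sum_{n\ge0}\|E_n-E'_n\|\le\frac{6\|\mathcal K-\mathcal K'\|}{(1-q)^2}.$$

*Proof.* The first bound is immediate. The operator $W=\mathcal K-\mathcal K'$ annihilates constants, so telescoping gives $\mathcal K^n-\mathcal K'^n=\sum_{j<n}\mathcal K^{n-1-j}WE'_j$. Multiply on the left by $\mu$ and let $n\to\infty$ to get $\mu-\mu'=\sum_{j\ge0}\mu WE'_j$. Subtracting,

$$E_n-E'_n=\sum_{j<n}E_{n-1-j}WE'_j-\sum_{j\ge n}\mu WE'_j.$$

This has norm at most $\|W\|\big(4nq^{n-1}+2q^n/(1-q)\big)$. Sum over $n$. ∎

## C Proof of Lemma 1 (One-Round Expansion)

Drop the index $t$ and write $+$ for $t+1$. Since $\|h^k\|\le U_\delta/(1-\gamma)$, both $\frac\beta L\|h^k\|$ and $\|\mathbf Q\|_F$ are $O(\varepsilon)$. We treat the three terms of $\Phi$ in order.

**Heads.** The point $\mathbf B^{+\top}z^{k+}$ lies in the ball of radius $U$, so $\Pi_U$ does not increase distances to it. Thus $\|e^{k+}\|\le\|e^k+b^k\|$, where

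$$b^k=\frac\beta L\mathbf B^\top h^k-(\mathbf B^+-\mathbf B)^\top z^{k+}-\mathbf B^\top(z^{k+}-z^k).$$

Lemmas 4 and 5 give $\|b^k\|=O(\varepsilon+\alpha\|g^k\|)$ and

$$b^k=\frac\beta L\mathbf B^\top h^k-\mathbf Q^\top z^k-\alpha\mathbf B^\top(\nabla z^k)g^k+O(\varepsilon^2+\alpha^2\|g^k\|^2).$$

Since $\|e^k\|\le2U$ and $\mathbf Be^k=\mathbf Px^k$, the term $\frac12|e|^2$ increases by at most

$$\frac\beta L\langle\mathbf Px,h\rangle-\frac1K\sum_iz^i\cdot\mathbf Qe^i-\alpha\langle(\nabla z)^\top\mathbf Be,g\rangle+O(\varepsilon^2+\alpha^2|g|^2).$$

By the definition of $\mathbf Q$ and $\zeta=\beta/c$,

$$\frac1K\sum_iz^i\cdot\mathbf Qe^i=\frac\beta{LK}\sum_kh^k\cdot\Big(\frac1{cK}\sum_i(e^i\cdot\omega^k)\mathbf P^\perp z^i\Big).$$

**Subspace.** As $\|\mathbf R^{-1}\|\le1$, we have $\|\mathbf P_*^\perp\mathbf B^+\|_F\le\|\mathbf P_*^\perp(\mathbf B+\mathbf Q)\|_F$. Also $\mathbf P_*^\perp\mathbf B\omega^k=\mathbf P_*^\perp x^k$. So the second term increases by at most

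$$c\operatorname{tr}(\mathbf B^\top\mathbf P_*^\perp\mathbf Q)+\frac c2\|\mathbf Q\|_F^2=\frac\beta L\langle\mathbf P^\perp\mathbf P_*^\perp x,h\rangle+O(\varepsilon^2).$$

**Returns.** By smoothness of $J^k$, the third term increases by at most $-\alpha w\langle p,g\rangle+O(\alpha^2|g|^2)$.

Add the three bounds and use $\mathbf P+\mathbf P^\perp\mathbf P_*^\perp=\mathbf I-\mathbf P^\perp\mathbf P_*$. The coefficients of $\frac\beta Lh$ and $\alpha g$ are exactly $u$ and $v$ from (5). ∎

## D Proof of Lemma 2 (Mean Drift)

**Critic.** Write $m=m(\mathbf B)$. Since $z^i=\mathbf P_*z^i$, we have $\|\mathbf P^\perp z^i\|\le mU$. Together with $|e|\le|x|$, (5) gives

$$|u-x|\le m(1+U^2/c)|x|\le\frac{\lambda L}8|x|.$$

By Assumption 1 and $\|A^k\|\le2$,

$$\frac\beta L\langle u,Ax\rangle\le-\lambda\beta|x|^2+\frac{2\beta}L|u-x|\,|x|\le-\frac34\lambda\beta|x|^2.$$

**Actor.** The hypothesis on $c_\theta$ says that $L_*\le2B_\pi w$. Put $b=2B_\pi|x|$. Then $|v/w+p|\le b$ by (5), and $|\bar g-p|\le b$ by (4). Hence

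$$\langle v,\bar g\rangle\le w\big(-|p|^2+2b|p|+b^2\big)\le w\big(-\tfrac12|p|^2+3b^2\big).$$

Since $\alpha w=\lambda\beta/(32B_\pi^2)$,

$$\alpha\langle v,\bar g\rangle\le\frac38\lambda\beta|x|^2-\frac{\lambda\beta}{64B_\pi^2}|p|^2.$$

Adding the critic and actor bounds proves the lemma. ∎

## E Proof of Lemma 3 (Markovian Noise)

Fix an agent and omit its index. Let $H_y(s)$ be the mean of $h$ given $s_0=s$. The $L$-step Bellman equation for $V_\theta=\phi^\top z$ gives

$$H_y(s)=\phi(s)\big(\gamma^L\mathcal K_\theta^L\phi(s)-\phi(s)\big)^\top x,\qquad\mu_\theta H_y=Ax.$$

Let $G_y(s)$ be the mean of one summand of $g$ given $\hat s_\ell=s$:

$$G_y(s)=\sum_a\nabla\pi_\theta(a|s)\Big(R(s,a)+\big(\gamma P\phi(s,a)-\phi(s)\big)^\top\mathbf B\omega\Big),\qquad\nu_\theta G_y=\bar g.$$

With $E_n=\mathcal K_\theta^n-\mu_\theta$ and $\hat E_n=\hat{\mathcal K}_\theta^n-\nu_\theta$, define

$$\tilde H_y=\sum_{j\ge0}E_{jL}H_y,\qquad\tilde G_y=\sum_{n\ge0}\hat E_nG_y.$$

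For $S=(s^k,\hat s^k)_{k\in[K]}$, set

$$\Gamma(y,S)=\frac1{KL}\sum_k\Big(\beta\,u^k\cdot\tilde H^k_y(s^k)+\alpha\,v^k\cdot\tilde G^k_y(\hat s^k)\Big).$$

**(a)** Shifting each series by $L$ steps gives

$$\tilde H_y-\mathcal K_\theta^L\tilde H_y=H_y-Ax,\qquad\frac1L\big(\tilde G_y-\hat{\mathcal K}_\theta^L\tilde G_y\big)=\frac1L\sum_{n<L}\hat{\mathcal K}^n_\theta G_y-\bar g.$$

At $(y_t,S_t)$, the right-hand sides are $\mathbb E_th_t-Ax_t$ and $\mathbb E_tg_t-\bar g_t$. Pair them with $\frac\beta Lu_t$ and $\alpha v_t$ and add.

**(b)** Measure a change of $y$ by the largest change in $\mathbf B$, in any $\omega^k$, or in any $\theta^k$. By (5) and Lemma 4, each $u^k$ and $v^k$ is bounded by $C$ and is $C$-Lipschitz. Also $|u|+|v|\le C\sqrt{\mathcal E}$.

By (7), $G_y$ is bounded by $C$ and is $C$-Lipschitz in $y$. The function $H_y$ is bounded by $C$ and is $C/(1-\gamma)$-Lipschitz, because $\mathcal K^L_\theta$ is $LB_\pi$-Lipschitz and $L\gamma^L\le1/(1-\gamma)$.

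Apply Lemma 6 with $q=\rho$ for the critic and, by (2), with $q=\gamma$ for the actor. It shows that $\tilde H_y$ and $\tilde G_y$ are bounded by $C/(1-\gamma)$ and are $C/(1-\gamma)^2$-Lipschitz.

Therefore $|\Gamma|\le C\varepsilon\sqrt{\mathcal E}$, and $\Gamma$ is $C\varepsilon/(1-\gamma)$-Lipschitz in $y$. By Lemma 5 and $\|g^k\|\le B_\pi U_\delta$, one round moves $y$ by at most $C\zeta/(1-\gamma)$. The product of the last two bounds is $CN$.

**(c)** Write $g-\bar g=\frac1L\sum_{\ell<L}\xi_\ell$, where $\xi_\ell$ is the $\ell$-th summand minus $\bar g$, so $\|\xi_\ell\|\le C$. For $j>\ell$, the mean of $\xi_j$ given the samples through $\hat s_{\ell+1}$ is $\hat E_{j-\ell-1}G_y(\hat s_{\ell+1})$. This has norm at most $C\gamma^{j-\ell-1}$. Expanding the square gives

$$\mathbb E_t\|g-\bar g\|^2\le\frac C{L(1-\gamma)}.$$

By (4), $|\bar g|^2\le C\mathcal E$, and (c) follows. ∎

## F Proof of Theorems 1 and 2 (Main Convergence)

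**Theorem 1.** Let $\Psi_t=\Phi(y_t)+\Gamma(y_t,S_t)$. By Lemma 1, $\Psi_{t+1}-\Psi_t\le\Delta_t$, where

$$\Delta_t=\Lambda_t+C_1(\varepsilon^2+\alpha^2|g_t|^2)+\Gamma(y_{t+1},S_{t+1})-\Gamma(y_t,S_t).$$

The event $\{t<\sigma\}$ is determined before round $t$. On it, Lemmas 2 and 3 give

$$\mathbb E_t\Delta_t\le-\kappa\zeta\mathcal E_t+C\zeta^2\mathcal E_t+CN\le-\frac\kappa2\zeta\mathcal E_t+CN,\tag{8}$$

provided $\zeta\le\zeta_0:=\kappa/(2C)$. Sum over $t<T\wedge\sigma$, take expectations and use $|\Psi_t|\le C(1+\varepsilon)$:

$$\frac\kappa2\,\zeta\,\mathbb E\sum_{t<T\wedge\sigma}\mathcal E_t\le C(1+\varepsilon+TN).$$

Since $\varepsilon\le1+\varepsilon^2\le1+TN$, dividing by $\zeta T$ proves the theorem. ∎

**Theorem 2.** Condition (F1) gives $c\ge16U^2/\lambda$ and $c_\theta\le\lambda c/(16B_\pi L_*)$. Taking the trace in Assumption 5 gives $\nu\le U^2$. Since $U_\delta\ge2U$, the left side of (F2) is then at least $2304\cdot48/(\lambda L)^3$, so

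$$\lambda L\ge76.\tag{9}$$

Thus $8(1+U^2/c)\le8+\lambda/2\le\lambda L$. This means $m_\star\ge1$, and hence $\sigma=\infty$.

If $T\ge2\tau$, the average of $\mathbb E\mathcal E_t$ over $\tau\le t<T$ is at most twice its average over $t<T$. Theorem 1 with $\zeta=L^{1/4}/\sqrt T$ now gives (6), which implies (1).

In the remaining cases, (1) follows from $\mathcal E_t\le C$. If $\zeta>\zeta_0$, the last term of (1) exceeds $\zeta_0^2$. If $T<2\tau$, then $\tau\le1+\log T/\min\{1-\rho,1-\gamma\}$ shows that this term is at least $1/(C\log(eT))$. ∎

## G Additional Supporting Proofs

**Proof of Proposition 1.** (a) Assumptions 1 and 4 give $\lambda L\le\|A^k_\theta\|\le2$. Assumption 5 and (F2) give (9), a contradiction.

(b) Give every agent the same single-action chain on $\{0,\dots,L\}$. From $s$ it moves to $0$ or to $\min\{s+1,L\}$, each with probability $1/2$. The reward is $\mathbf 1\{s=L\}$. With $V$ its value function, take

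$$\phi(s)=\tfrac1{\sqrt2}\big((1-\gamma)V(s),\ \mathbf 1\{s=0\}\big)^\top,\qquad z^k=\Big(\tfrac{\sqrt2}{1-\gamma},\ 0\Big)^\top,\qquad U=\|z^k\|.$$

Each step contracts total variation by a factor $1/2$, and the stationary law $\mu$ has full support. The two features are linearly independent, so $x^\top Ax\le-(1-\gamma^L)\mathbb E_\mu(\phi^\top x)^2$ gives Assumption 1. Assumptions 3–5 are immediate.

Start from $\mathbf B_0=(0,1)^\top$ and $\omega^k_0=0$. The heads vanish, so $\mathbf Q_0=0$. If $s_0\ne0$, then $\mathbf B_0^\top\phi(s_0)=0$. If $s_0=0$, all $L$ rewards of the rollout vanish. In both cases $\mathbf B_0^\top h_0^k=0$. By induction the iterates never move, and $\|x^k_t\|^2=2/(1-\gamma)^2$ for all $t$. ∎

**Proof of Corollary 1.** In this proof, constants may depend on everything except $\zeta$ and $T$. We may assume that $T$ is large enough that $\zeta\le\min\{1,\zeta_0\}$.

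As $c\to\infty$ with $c_\theta/c$ fixed, $w$ stays fixed, $\Phi(y_0)/c\to\frac12\|\mathbf P_*^\perp\mathbf B_0\|_F^2$ and $m_\star\to\lambda L/8$. So for large $c$,

$$b:=\tfrac c2m_\star^2-\Phi(y_0)>0.$$

Also $m(\mathbf B)^2\le r-\operatorname{tr}(\mathbf P\mathbf P_*)=\|\mathbf P_*^\perp\mathbf B\|_F^2$. Hence $\Psi_\sigma-\Psi_0\ge b-C\zeta$ on $\{\sigma\le T\}$.

Lemma 3(b) and $|u|+|v|\le C\sqrt{\mathcal E}$ give $|\Delta_t|\le C\zeta(\sqrt{\mathcal E_t}+\zeta)$. Use (8) and the inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$. For a small enough constant $\xi>0$, on $\{t<\sigma\}$,

$$\mathbb E_t\exp(\xi\Delta_t/\zeta)\le1-\tfrac12\xi\kappa\mathcal E_t+C\xi\zeta+C\xi^2(\mathcal E_t+\zeta^2)\le\exp(C\zeta).$$

Iterating up to $T\wedge\sigma$ and applying Markov's inequality,

$$\mathbb P(\sigma\le T)\le C\exp(-\xi b/\zeta+C\zeta T).$$

For $\zeta=a/\sqrt T$ with $a$ small, this is $\exp(-\Omega(\sqrt T))$. Since $\mathcal E_t$ is bounded, the rounds from $\sigma$ onward contribute at most $C\,\mathbb P(\sigma\le T)$ to the average. Theorem 1 bounds the contribution of the earlier rounds by $O(T^{-1/2})$. ∎
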